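\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\calD}{\mathcal{D}}

\title{Asymptotically optimal chunk ordering for communication-efficient gradient coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient coding protocol of Ramamoorthy, Meng and Girimaji uses the partial work of slow workers. It recovers the exact gradient from messages shortened by a factor $\ell$ once every data chunk has been processed $\ell$ times. The worst-case work needed to reach this point depends on the order of the chunks within the workers. They found the optimal order for $\ell=1$ on square $\delta$-regular assignments, and left open both larger $\ell$ and other assignments. We determine the optimum for all $\ell$, up to lower-order terms, on every regular assignment. With $m$ workers and $k=\delta-\ell+1$, their ordering has worst-case work $m\delta-k(k+1)/2$. We show that the term $k(k+1)/2$ can be raised to about $k^2\delta/(k+\delta)+k/2$, which is up to twice as large, and no further. The improvement is attained in expected polynomial time, and its leading constant is sharp even for $\ell=2$. The bounds extend to unequal numbers of chunks and workers. For arbitrary assignments with maximum load $\delta$, we find an ordering within $\ell(\delta-1)$ chunks of the optimum. Finally, we prove that exact optimization is NP-hard, already for $5$-regular assignments and $\ell=3$.
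\end{abstract}

\section{Introduction}

In distributed training, a parameter server (PS) needs the sum of the gradients of data chunks $\calD_1,\dots,\calD_N$ that are stored at workers $W_1,\dots,W_m$. Gradient coding (GC) \cite{tandon} stores each chunk at several workers, so that the PS need not wait for the slowest ones. In the protocol of Ramamoorthy, Meng and Girimaji \cite{RMG}, each worker goes through its chunks in a fixed order and reports its progress. Once every chunk has been processed $\ell$ times, the PS can recover the exact length-$d$ gradient from one message of length $d/\ell$ per worker. This paper asks which order guarantees that this happens after the least work.

\noindent{\bf Background:} Let $A$ be the $N\times m$ assignment matrix. We call $e=(i,j)$ an \emph{edge} if $A_{i,j}\neq0$, i.e., if $W_j$ stores $\calD_i$. Chunk $\calD_i$ has $\gamma_i$ edges and worker $W_j$ has $\delta_j$ edges, and we assume $1\le\ell\le\min_i\gamma_i$. The assignment is \emph{$(\gamma,\delta)$-biregular} if all $\gamma_i=\gamma$ and all $\delta_j=\delta$. It is \emph{$\delta$-regular} if in addition $\gamma=\delta$, in which case $N=m$. We write $[n]=\{1,\dots,n\}$.

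An ordering $O$ gives the position $O_{i,j}\in[\delta_j]$ of $\calD_i$ within $W_j$. It is convenient to count from the end, so we give the edge $e=(i,j)$ the \emph{label} $t_e=\delta_j+1-O_{i,j}$. Choosing an ordering means distributing the labels $1,\dots,\delta_j$ over the edges of $W_j$, for each $j$.

Let $Q^{(\ell)}_{\max}(O)$ be the largest number of chunk computations that the cluster can complete while some chunk has still been processed fewer than $\ell$ times. For $\ell=1$ this is the metric $Q_{\max}$ of \cite{RMG}. The edge $e=(i,j)$ is unprocessed exactly when $W_j$ has at least $t_e$ computations left. To hold $\calD_i$ below $\ell$ copies, at least $\gamma_i-\ell+1$ of its edges must be unprocessed. Hence
\begin{align}
Q^{(\ell)}_{\max}(O)=\sum_{j}\delta_j-S(O),\qquad S(O)=\min_{i}S_i(O), \label{eq:margin}
\end{align}
where $S_i(O)$ is the sum of the $\gamma_i-\ell+1$ smallest labels of $\calD_i$. We call $S(O)$ the \emph{margin}, and write $S^*$ for its maximum over all orderings of $A$. Throughout,
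\[
r=\ell-1,\qquad\text{and, for biregular assignments,}\qquad k=\gamma-r .
\]

\noindent{\bf Related Work:} Shortening the messages in GC was studied in \cite{YeAbbe,JM} for exact recovery, and more recently in \cite{MR} for approximate recovery. The worst-case work metric is due to Das, Tang and Ramamoorthy \cite{c3les}. For $\ell=1$ they proved $S^*\le\gamma(\delta+1)/2$ for biregular assignments, and showed that the cyclic scheme attains this bound. Das and Ramamoorthy \cite[Lemma 1]{DR} evaluated the cyclic scheme when several copies are required. In our notation, its margin is $k(k+1)/2$.

The closest result is \cite[Section III]{RMG}. It splits an arbitrary $\delta$-regular assignment into $\delta$ perfect matchings, so that every chunk receives every label once. We call this the \emph{matching ordering}. Its margin is again $k(k+1)/2$, and it is optimal for $\ell=1$. That paper notes that it has no optimal construction for $\ell>1$, which is the main regime of its protocol, or for assignments that are not regular. We are not aware of later progress on either question.

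\noindent{\bf Motivation:} For $\ell>1$, the $r$ largest labels of a chunk do not count in \eqref{eq:margin}. The matching ordering therefore wastes all the largest labels in the system. Less is wasted if some chunks receive only extreme labels and others only central ones. Consider $N=m=\delta=6$ and $\ell=2$, with the following labels (rows are chunks and columns are workers):
\begin{align}
\begin{bmatrix}
6&6&6&1&1&2\\ 1&1&2&6&6&6\\ 5&5&5&2&3&1\\ 2&3&1&5&5&5\\ 4&4&4&3&2&3\\ 3&2&3&4&4&4
\end{bmatrix}. \label{eq:example}
\end{align}
The five smallest entries of each row sum to $16$, whereas the matching ordering gives $15$. A similar nested pairing of opposite extremes appears in the districting model of Friedman and Holden \cite{FH}. Here we must find the best nesting and realize it on an assignment that we do not get to choose.

\noindent{\bf Main Contributions:} Our main result determines how much can be gained over the matching ordering.

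\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be any $\delta$-regular assignment, let $2\le\ell\le\delta$ and $k=\delta-\ell+1$, and put
\[
G=\frac{k^2(\ell-1)}{2(k+\delta)} .
\]
Every ordering $O$ satisfies
\[
S(O)\le\frac{k(k+1)}2+\Big(1+\frac2k\Big)G .
\]
Moreover, a randomized algorithm with expected polynomial running time always returns an ordering with
\[
S(O)\ge\frac{k(k+1)}2+\Big(1-\frac8k-C\sqrt{\frac{\ln\delta}{\delta}}\Big)G .
\]
\end{theorem}

Thus the best possible gain is $(1+o(1))G$ as $k\to\infty$, uniformly in $\ell$, $m$ and $A$. For fixed $\ell\ge2$ it is asymptotic to $(\ell-1)\delta/4$. The ratio of the optimal margin to that of the matching ordering tends to $4/3$ when $\ell/\delta\to1/2$, and to $2$ when $\ell/\delta\to1$ and $k\to\infty$. For fixed $k$ and large $\delta$, Remark \ref{rem:fixedk} determines $S^*$ to within one.

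The next two results remove the condition $N=m$ and then all regularity conditions.

\begin{theorem}\label{thm:bireg}
For a $(\gamma,\delta)$-biregular assignment and $1\le\ell\le\gamma$, put
\[
F=\frac{k^2\delta}{k+\gamma}+\frac k2,\qquad D=\sqrt{2\delta\ln(6\gamma\delta^2)} .
\]
Then
\[
F-k-\frac{k\delta}{\gamma}-\min\Big\{\frac{k^2}{\gamma},\ell\Big\}D\;\le\;S^*\;\le\;F+\frac{kr}{2\gamma},
\]
and an ordering that meets the lower bound can be found in expected polynomial time.
\end{theorem}

Since $F\ge k^2\delta/(2\gamma)$, both bounds are $(1+o(1))F$ whenever $k$, $k\delta/\gamma$ and $\delta/\ln(\gamma\delta)$ tend to infinity. For $\ell=1$ the upper bound is that of \cite{c3les}. For the example \eqref{eq:example} it is less than $17$, so that ordering is optimal.

\begin{theorem}\label{thm:general}
For an arbitrary assignment with $\delta=\max_j\delta_j$, a deterministic polynomial-time algorithm finds one ordering that satisfies $S(O)\ge S^*-\ell(\delta-1)$ for all $\ell\le\min_i\gamma_i$ simultaneously.
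\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, the exact polynomial-time solution of \cite{RMG} has no extension to all $\ell$.

\begin{theorem}\label{thm:hard}
For $\ell=3$, it is NP-complete to decide whether a given $5$-regular assignment has an ordering with a larger margin than the matching ordering.
\end{theorem}

\section{An Upper Bound on the Margin}
\label{sec:upper}

In this section we prove the upper bound of Theorem \ref{thm:bireg}. For $r=0$ it is the average label sum of a chunk, so assume $r\ge1$ and put $\alpha=k/\gamma\in(0,1)$. In place of the labels, we average a nonlinear function of them. Write $x_+=\max\{x,0\}$.

\begin{claim}\label{claim:power}
Let $f:[0,\gamma]\to\mathbb R$ be nondecreasing, and suppose that $\int_0^kf\ge kc$. Then
\[
\int_0^\gamma(c-f)_+^{\alpha}\le\alpha^{1+\alpha}\int_0^\gamma(f-c)_+^{\alpha}.
\]
\end{claim}

\begin{proof}
Let $h=f(k)-c$. By monotonicity, $h\ge0$ and $f\ge c+h$ on $[k,\gamma]$. If $h=0$, then $f=c$ almost everywhere on $[0,k]$, and the left side vanishes. Otherwise put $y=h^{-1}\int_0^k(f-c)_+$.

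On $[0,k]$ we have $(f-c)_+\le h$. Hence $f>c$ on a subset of $[0,k]$ of measure at least $y$, and the set $\{f<c\}$ has measure at most $k-y$. The hypothesis gives $\int_0^\gamma(c-f)_+\le yh$. By H\"older's inequality,
\[
\int_0^\gamma(c-f)_+^\alpha\le h^\alpha y^\alpha(k-y)^{1-\alpha}.
\]
Next, $x^\alpha\ge xh^{\alpha-1}$ for $0\le x\le h$, and $[k,\gamma]$ has length $r$. Therefore
\[
\int_0^\gamma(f-c)_+^\alpha\ge h^\alpha(y+r).
\]
The claim follows from the weighted AM--GM inequality:
\[
y+r=\alpha\cdot\frac{y}{\alpha^2}+(1-\alpha)\cdot\frac{k-y}{\alpha}\ge\alpha^{-1-\alpha}\,y^\alpha(k-y)^{1-\alpha}.\qedhere
\]
\end{proof}

\noindent{\bf Proof of the upper bound:} Fix an ordering. Replace each label $t$ of $\calD_i$ by a unit of mass spread uniformly over $[t-1,t]$. Let $f_i:[0,\gamma]\to[0,\delta]$ be the nondecreasing quantile function of the resulting measure, whose total mass is $\gamma$. Each label is used $m$ times in the cluster. So, for every continuous $\phi$,
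\begin{align}
\sum_i\int_0^\gamma\phi(f_i)=m\int_0^\delta\phi(x)\,dx. \label{eq:double}
\end{align}

Let $t$ be the $k$-th smallest label of $\calD_i$. Suppose that $a\le k$ of its occurrences lie among the $k$ smallest labels, and $b\le r$ do not. A label $t'<t$ contributes $t'-\frac12$ to $\int_0^kf_i$. The lowest $a$ units of mass in $[t-1,t]$ contribute
\[
a(t-1)+\frac{a^2}{2(a+b)}=a\Big(t-\frac12\Big)-\frac{ab}{2(a+b)}.
\]
Since $ab/(a+b)$ is nondecreasing in both $a$ and $b$,
\begin{align}
\int_0^kf_i\ge S_i(O)-\frac k2-\frac{kr}{2\gamma}. \label{eq:smooth}
\end{align}

Let $c=\min_i\frac1k\int_0^kf_i\in[0,\delta]$. Apply Claim \ref{claim:power} to every $f_i$, sum over $i$, and use \eqref{eq:double}. This gives $c^{1+\alpha}\le\alpha^{1+\alpha}(\delta-c)^{1+\alpha}$, so that
\[
c\le\frac{\alpha\delta}{1+\alpha}=\frac{k\delta}{k+\gamma}.
\]
Applying \eqref{eq:smooth} to a chunk that attains the minimum yields $S(O)\le F+kr/(2\gamma)$. \hfill$\square$

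\section{Chunk Ordering Algorithms}
\label{sec:alg}

We give two algorithms. Both first number the edges of each worker by \emph{depths} $u_e\in[\delta]$, using each depth once. Small depths will receive extreme labels and large depths central ones. We need each chunk to have nearly the same depth at all of its workers.

\begin{claim}\label{claim:depth}
For a $(\gamma,\delta)$-biregular assignment, one can find depths in expected polynomial time such that any two edges of the same chunk have depths differing by at most $D=\sqrt{2\delta\ln(6\gamma\delta^2)}$.
\end{claim}

\begin{proof}
We use the algorithmic local lemma \cite{MT} in the following form. Suppose that each of $m$ events is determined by some of finitely many independent variables, has probability at most $P$, and shares variables with at most $\Delta$ other events. If $\mathrm{e}P(\Delta+1)\le1$, then repeatedly resampling the variables of an event that occurs avoids all the events after $O(m)$ resamplings in expectation.

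Give the chunks independent uniform priorities in $[\delta]$. Let $X_{j,s}$ count the chunks of $W_j$ with priority at most $s$, so that $\mathbb EX_{j,s}=s$. The bad event for $W_j$ is that $|X_{j,s}-s|>D/2$ for some $s\in[\delta]$. By Hoeffding's inequality, its probability is at most $2\delta\exp(-D^2/(2\delta))=1/(3\gamma\delta)$. It shares variables with at most $\delta(\gamma-1)$ other bad events, so the local lemma applies.

Once no bad event occurs, number the edges of each worker by increasing priority, breaking ties arbitrarily. The depth $u$ at $W_j$ of a chunk with priority $s$ satisfies $X_{j,s-1}+1\le u\le X_{j,s}$. Hence $|u-s|\le D/2$.
\end{proof}

At every worker and every chunk, list the edges by increasing depth, with ties broken arbitrarily. A \emph{prefix} is an initial segment of one of these lists. The next claim is a known form of two-way rounding \cite{Knuth,DFKO}; we include the short proof.

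\begin{claim}\label{claim:round}
For rational $p\in[0,1]$, one can find in polynomial time a set $Z$ of edges such that every prefix of length $s$ contains $\lfloor ps\rfloor$ or $\lceil ps\rceil$ edges of $Z$.
\end{claim}

\begin{proof}
Build a network with one arc for each edge of the assignment. For each chunk, add a path from the source through the tails of its arcs, in reverse list order. For each worker, add a path through the heads of its arcs, in list order, and then to the sink. In any flow, each path arc carries the total flow of one prefix, and every prefix arises in this way. Send $p$ units along every assignment arc, and bound each arc below and above by the floor and ceiling of its flow. These integer bounds are feasible, so an integral flow that obeys them can be found in polynomial time. Let $Z$ consist of the assignment arcs that carry one unit.
\end{proof}

\begin{algorithm}[t]
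\caption{Nested-Ordering}\label{alg:nested}
\begin{algorithmic}[1]
\REQUIRE A $(\gamma,\delta)$-biregular assignment, $\ell\le\gamma$, and depths from Claim \ref{claim:depth}.
\ENSURE A label for every edge.
\STATE Set $n=\lfloor k\gamma/(k+\gamma)\rfloor$ and $p=n/\gamma$. Obtain $Z$ from Claim \ref{claim:round}.
\STATE At each worker, give the edges in $Z$ the labels $1,2,\dots$ in order of increasing depth.
\STATE At each worker, give the other edges the labels $\delta,\delta-1,\dots$ in order of increasing depth.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:nested}}

Put $q=1-p$, $c=p\delta$ and $v_e=\delta-u_e\ge0$. Let $z_e$ be the indicator of $e\in Z$. We have $n<k$ and $p\le\frac12$, and every chunk has exactly $n$ edges in $Z$. The inequality $n(k+\gamma)\le k\gamma$ is equivalent to $(k-n)(\gamma-n)\ge n^2$. Also, $\gamma(q-p)=(\gamma-n)q-np$. These facts give
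\begin{align}
(k-n)q\ge np\qquad\text{and}\qquad\gamma(q-p)\ge rq. \label{eq:balance}
\end{align}

Consider an edge of depth $u$. If it is in $Z$, its label is one more than the number of edges of $Z$ that precede it at its worker. The label therefore exceeds $p(u-1)$. If it is not in $Z$, its label is at least $\delta+1-(u-\lfloor pu\rfloor)>\delta-qu$. In both cases $t_e\ge x_e-p$, where
\[
x_e=c+(q-z_e)v_e=\begin{cases}c-pv_e,&e\in Z,\\ c+qv_e,&e\notin Z.\end{cases}
\]
Fix a chunk $\calD_i$, and let $X$ be the sum of its $k$ smallest values $x_e$. Then $S_i(O)\ge X-kp$. Let $v$ be the smallest of its values $v_e$, so that all of them lie in $[v,v+D]$. We bound $X$ in two ways.

\noindent{\bf Counting the small values:} The $k$ smallest values can be taken to be those of the $n$ edges in $Z$ and of $k-n$ other edges. By \eqref{eq:balance},
\[
X\ge kc-np(v+D)+(k-n)qv\ge kc-npD .
\]

\noindent{\bf Removing the large values:} Along the list of $\calD_i$, the partial sums of $z_e-p$ have absolute value less than one, and the full sum is zero. The values $v_e$ are monotone along this list. Summation by parts gives $|\sum_e(z_e-p)v_e|\le D$, and hence
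\[
\sum_ex_e\ge\gamma c+\gamma(q-p)v-D .
\]
Each of the $r$ largest values is at most $c+q(v+D)$. Subtracting them and using \eqref{eq:balance} gives $X\ge kc-\ell D$.

Together, the two estimates show that
\begin{align}
S(O)\ge kc-kp-\min\{np,\ell\}D. \label{eq:nested}
\end{align}
Now $kc\ge k^2\delta/(k+\gamma)-k\delta/\gamma$, $kp\le k/2$ and $np\le k^2/\gamma$. This gives the lower bound of Theorem \ref{thm:bireg} and completes its proof. \hfill$\square$

\begin{remark}\label{rem:fixedk}
Fix $k$, and let $A$ be $\delta$-regular with $\delta$ sufficiently large in terms of $k$. Then
\[
k^2-k\le S^*\le k^2-k+1 .
\]
Indeed, $c=n=k-1$ for large $\delta$, and $kp+npD\le k^2(1+D)/\delta<1$. The lower bound follows from \eqref{eq:nested}, since margins are integers. For the upper bound, a chunk with $k$ labels in $[k-1]$ has $S_i\le k(k-1)$. If there is no such chunk, then by counting every chunk has exactly $k-1$ labels in $[k-1]$. Any chunk that has the label $k$ then has $S_i\le(k-1)^2+k$.
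\end{remark}

\subsection{A Finer Ordering for Small $\ell$}

On regular assignments, Algorithm \ref{alg:nested} can lose an amount of order $\delta$ through rounding. For constant $\ell$ this is as large as the whole gain $G$. Algorithm \ref{alg:paired} avoids the loss as follows. Most labels are used in pairs that are symmetric about
\[
\mu=\frac{\delta+1}2,
\]
and their deviations from $\mu$ nearly cancel at every chunk. The cancellation uses the classical device of alternating signs along even cycles. A reserved set of about $\sqrt\delta$ labels then compensates the chunks of small depth, which lose more when their $r$ largest labels are removed.

\begin{algorithm}[t]
\caption{Paired-Ordering}\label{alg:paired}
\begin{algorithmic}[1]
\REQUIRE A $\delta$-regular assignment, $1\le r\le\sqrt\delta/2$, and depths from Claim \ref{claim:depth}.
\ENSURE A label for every edge.
\STATE Let $\sigma$ be the odd element of $\{r,r+1\}$, and let $w_0=\sqrt{r\delta/(2\sigma)}$. Let $w$ be the integer in $(w_0-1,w_0+1]$ with the same parity as $\delta$.
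\STATE Reserve the labels $\beta_s=\mu+\sigma\big(\frac{w+1}2-s\big)$ for $s\in[w]$. Write the other labels as $\mu\pm h_a$, where $h_1>\dots>h_{(\delta-w)/2}>0$.
\STATE Obtain $Z$ from Claim \ref{claim:round} with $p=w/\delta$. At each worker, give the label $\beta_s$ to the $s$-th edge of $Z$ in order of increasing depth.
\STATE At each worker, pair the edges outside $Z$ consecutively in order of increasing depth. Give both edges of the $a$-th pair the \emph{offset} $h_a$.
\STATE At each chunk, sort the edges outside $Z$ by offset and pair them consecutively.
\STATE Choose signs so that the two edges of every pair from Steps 4 and 5 have opposite signs. An edge with offset $h$ receives the label $\mu+h$ or $\mu-h$ according to its sign.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:paired}
Algorithm \ref{alg:paired} returns a valid ordering with $S(O)\ge F-\ell D/2-7r\sqrt\delta$.
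\end{claim}

\begin{proof}
We have $\delta\ge4$, $r\le\sigma\le2r$ and $\sqrt\delta/2\le w_0\le\sqrt{\delta/2}$. Both $\sigma w_0$ and $\sigma$ are at most $r\sqrt\delta$. Consequently
\begin{align}
1\le w\le\tfrac54\sqrt\delta,\qquad \sigma w\le2r\sqrt\delta\le\delta,\qquad \Big|\sigma w^2-\frac{r\delta}2\Big|\le\sigma(2w_0+1)\le3r\sqrt\delta. \label{eq:params}
\end{align}

\noindent{\bf Validity:} The numbers $\beta_s$ are integers, because $\sigma$ is odd and $w\equiv\delta\pmod2$. They lie in $[\delta]$, because $\sigma(w-1)\le\delta-1$. They are symmetric about $\mu$, so the remaining labels form a symmetric set of even size. This justifies Step 2.

Every worker and every chunk has exactly $w$ edges in $Z$, so Steps 4 and 5 define two perfect matchings on the set of edges outside $Z$. The union of two matchings is bipartite, and a two-coloring of it supplies the signs in Step 6. Each worker then uses every label exactly once.

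\noindent{\bf Individual labels:} If the $s$-th edge of $Z$ at a worker has depth $u$, then $|s-uw/\delta|<1$. Thus
\begin{align}
-\frac\sigma2\le\beta_s-\mu-\sigma w\Big(\frac12-\frac u\delta\Big)\le\frac{3\sigma}2. \label{eq:reserved}
\end{align}
Now take an edge of depth $u$ in the $a$-th pair of its worker. Its rank among that worker's edges outside $Z$ is $2a-1$ or $2a$, and lies in $[u-w,u]$. Hence $(u-w)/2\le a\le(u+1)/2$. At most $w/2$ reserved labels exceed $\mu$, so $\delta+1-a-w/2\le\mu+h_a\le\delta+1-a$. It follows that
\begin{align}
\frac{1-w}2\le\mu+h_a-\Big(\delta-\frac u2\Big)\le1+\frac w2. \label{eq:offset}
\end{align}

\noindent{\bf The label sum of a chunk:} Fix $\calD_i$, and let $u_0$ and $u_1$ be its smallest and largest depths, so that $u_1-u_0\le D$. By \eqref{eq:offset}, its offsets lie in an interval of length $D/2+w+\frac12$. They were paired in sorted order and given opposite signs, so their signed sum is at most this length in absolute value. Using \eqref{eq:reserved} for the $w$ edges in $Z$, the sum of all labels of $\calD_i$ is at least
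\[
\delta\mu-\Big(\frac D2+w+\frac12\Big)+\sigma w^2\Big(\frac12-\frac{u_1}\delta\Big)-\frac{\sigma w}2 .
\]
By \eqref{eq:params}, we have $w+\frac12\le\frac32r\sqrt\delta$ and $\sigma w/2\le r\sqrt\delta$. Since $|\frac12-u_1/\delta|\le\frac12$, replacing $\sigma w^2$ by $r\delta/2$ costs at most $\frac32r\sqrt\delta$. So the label sum is at least
\begin{align}
\delta\mu+\frac{r\delta}4-\frac{ru_1}2-\frac D2-4r\sqrt\delta. \label{eq:rowsum}
\end{align}

\noindent{\bf The largest labels of a chunk:} Every label of $\calD_i$ is at most $\delta-u_0/2+2\sqrt\delta$. For edges outside $Z$, this follows from \eqref{eq:params} and \eqref{eq:offset}. For an edge in $Z$ of depth $u$, the bound $\sigma w\le\delta$ gives $\sigma w(\frac12-\frac u\delta)\le(\delta-u)/2$. By \eqref{eq:reserved}, its label is at most $\delta-u/2+\frac12+3r$, and $\frac12+3r\le2\sqrt\delta$.

Removing $r$ such labels from \eqref{eq:rowsum} gives
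\[
S_i(O)\ge\delta\mu-\frac{3r\delta}4-\frac{\ell D}2-6r\sqrt\delta .
\]
Finally, substituting $k=\delta-r$ in the definition of $F$ gives
\[
F=\frac{\delta^2}2-\frac{3r\delta}4+\frac{r^2\delta}{4(2\delta-r)}+\frac k2\le\delta\mu-\frac{3r\delta}4+r\sqrt\delta,
\]
which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $\gamma=\delta$ we have $F=k(k+1)/2+G$ and $kr/(2\delta)\le2G/k$. The upper bound is therefore a case of Theorem \ref{thm:bireg}. For the lower bound, note that $G\ge k^2r/(4\delta)$. In particular, $G\ge r\delta/16$ when $r\le\delta/2$.

If $r\le\sqrt\delta/2$, run Algorithm \ref{alg:paired}. Since $\ell\le2r$, Claim \ref{claim:paired} gives
\[
F-S(O)\le rD+7r\sqrt\delta\le\Big(\frac{16D}\delta+\frac{112}{\sqrt\delta}\Big)G .
\]

If $r>\sqrt\delta/2$, run Algorithm \ref{alg:nested}. Then $F-S(O)\le2k+\min\{k^2/\delta,\ell\}D$. The first term satisfies
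\[
\frac{2k}G\le\frac{8\delta}{kr}=\frac8k+\frac8r\le\frac8k+\frac{16}{\sqrt\delta}.
\]
For the second term, we have $\ell\le2r\le32G/\delta$ if $r\le\delta/2$, and $k^2/\delta\le4G/r\le8G/\delta$ otherwise.

In all cases, $F-S(O)\le(8/k+32D/\delta+112/\sqrt\delta)\,G$. Since $D=\sqrt{2\delta\ln(6\delta^3)}$ and $\delta\ge2$, the theorem follows. \hfill$\square$

\noindent{\bf Complexity analysis:} Randomness is used only to choose the depths. After that, each algorithm needs some sorting, one feasible-flow computation in a network with $O(m\delta)$ arcs, and at most one two-coloring.

\begin{remark}
For the cyclic assignment with $\delta\mid m$, we can use the chunk index modulo $\delta$ as the depth. Both algorithms are then deterministic, and their guarantees hold with $D$ replaced by $0$.
\end{remark}

\section{Ordering for Arbitrary Assignments}

We now prove Theorem \ref{thm:general}. We solve a linear relaxation and round it along a forest, adapting the method of \cite{LST,BD} to permutations of labels.

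\noindent{\bf Relaxation:} Let $g(s)=s(s+1)/2$. Consider real vectors $y$, indexed by the edges, that satisfy
\begin{align}
\sum_{e\in T}y_e\ge g(|T|)\quad\text{for every set $T$ of edges of one worker,} \label{eq:perm}
\end{align}
with equality when $T$ consists of all the edges of that worker. The labels of any ordering form such a vector. Let $\lambda$ be the largest number for which one of these vectors has sum at least $\lambda$ at every chunk, and let $y$ be a vertex of the polytope of the vectors that do. A violated constraint in \eqref{eq:perm} can be found by sorting. Hence the ellipsoid method \cite{GLS} computes $\lambda$ and $y$ in polynomial time.

\noindent{\bf Structure of the vertex:} At each worker, the sets that are tight in \eqref{eq:perm} form a chain. Indeed, if $T$ and $T'$ are incomparable, strict convexity gives
\[
g(|T|)+g(|T'|)<g(|T\cup T'|)+g(|T\cap T'|).
\]
If both were tight, their union or their intersection would violate \eqref{eq:perm}.

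Call the difference of two consecutive sets in the chain a \emph{block}. If these sets have sizes $a<b$, then every edge $e$ of the block satisfies $a+1\le y_e\le b$. To see this, apply \eqref{eq:perm} after adding $e$ to the smaller set, and after removing it from the larger one.

Form the bipartite graph in which each edge of the assignment joins its chunk to its block. Suppose that this graph has a cycle. Alternately adding and subtracting a small $\varepsilon$ along the cycle preserves all chunk sums and all tight constraints. Both signs of $\varepsilon$ are then feasible, which is impossible at a vertex. So the graph is a forest.

\noindent{\bf Rounding:} Root each tree at a chunk. In a block with parameters $a<b$, give the label $b$ to the edge that leads to its parent. Distribute $a+1,\dots,b-1$ arbitrarily over its other edges. This defines an ordering $O$.

At each chunk we have $t_e\ge y_e$ on all edges, except possibly the one that leads to its parent, where the loss is at most $\delta-1$. So every chunk has label sum at least $\lambda-(\delta-1)$, and
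\[
S(O)\ge\lambda-(\delta-1)-r\delta .
\]
Conversely, every ordering has a chunk with label sum at most $\lambda$. Removing $r$ positive labels shows that $S^*\le\lambda-r$. The two bounds differ by $\ell(\delta-1)$, and $O$ does not depend on $\ell$. \hfill$\square$

\section{Hardness of Exact Ordering}

We now prove Theorem \ref{thm:hard}. Here $\delta=5$ and $k=3$. The matching ordering has margin $6$, so the question is whether $S^*\ge7$. This problem is clearly in NP.

\begin{claim}\label{claim:types}
An ordering has margin at least $7$ if and only if the labels of every chunk form one of the multisets
\[
\mathrm{I}=\{1,1,5,5,5\},\qquad \mathrm{II}=\{1,2,4,4,4\},\qquad \mathrm{III}=\{2,2,3,3,3\}.
\]
\end{claim}

\begin{proof}
Each of these multisets has $S_i=7$. Conversely, suppose that the margin is at least $7$. No chunk has three labels in $\{1,2\}$, and the average number of such labels is two. So every chunk has exactly two.

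A chunk with labels $1,1$ must be of type I. A chunk with labels $1,2$ has its other labels at least $4$. Since the labels $1$ and $2$ are equally frequent, the number $x$ of chunks with $1,1$ equals the number with $2,2$. Counting the label $5$ gives $3x\le m$. The label $3$ occurs only in chunks with $2,2$, so $m\le3x$. Both inequalities are thus equalities, which forces the three types.
\end{proof}

\noindent{\bf The source problem:} An instance consists of clauses, each a set of four distinct Boolean variables, such that each variable occurs in exactly four clauses. Clauses may be repeated. The question is whether some truth assignment makes exactly two variables true in every clause. Problems of this kind are known to be NP-complete \cite{Krat}; we derive the version we need.

Start from not-all-equal 3-SAT without negations, in which each triple of variables must contain both truth values. This problem is NP-complete \cite{Schaefer}. Adding a fresh variable to each triple gives an equivalent instance with exactly-two-of-four clauses. Repeat every clause four times. A variable now has $4s$ occurrences for some $s$. Replace them by $4s$ distinct copies, arranged in a cycle.

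For each of the shifts $0,1,2$, split this cycle into $s$ consecutive quadruples. For each quadruple, introduce fresh variables $y_1,y_2,y_3$ and the four clauses $\{x,y_1,y_2,y_3\}$, where $x$ ranges over the quadruple. These four clauses can be satisfied exactly when the four copies agree. The shifts $0$ and $1$ force all $4s$ copies to agree, and every variable now occurs exactly four times.

\noindent{\bf The assignment:} By counting, there are equally many variables and clauses, say $x_1,\dots,x_\nu$ and $K_1,\dots,K_\nu$. Create chunks $x_h,x'_h$ and workers $K_h,K'_h$ for $h\in[\nu]$. Worker $K_h$ stores the four unprimed chunks of its clause, and $K'_h$ stores the four primed ones. For each $h$, add a gadget with seven chunks (rows) and seven workers (columns), whose edges are the nonzero entries of
\begin{align}
\begin{bmatrix}
5&5&5&1&1&0&0\\
1&1&0&5&5&5&0\\
0&3&3&3&2&2&0\\
2&2&0&0&3&3&3\\
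0&0&1&2&4&4&4\\
0&0&4&4&0&1&2\\
4&4&2&0&0&0&1
\end{bmatrix}. \label{eq:gadget}
\end{align}
Join rows $6$ and $7$ to $K_h$ and $K'_h$ respectively; these are the gadget's two \emph{clause edges}. Join columns $1$ and $7$ to $x_h$ and $x'_h$ respectively; these are its two \emph{variable edges}. The resulting assignment is $5$-regular.

\noindent{\bf From an ordering to a truth assignment:} Suppose that the margin is at least $7$. Let a gadget have $a$, $b$ and $c$ chunks of types I, II and III. Each label occurs seven times at the gadget's workers. Its count at the gadget's chunks is therefore seven, plus its count on the clause edges, minus its count on the variable edges.

Applying this to the labels $5,4,3$ gives $5\le3a,3b,3c\le9$. So $(a,b,c)$ is a permutation of $(3,2,2)$. If $a=3$, the chunks have nine labels $5$ and eight labels $1$, which would require three clause edges. The case $c=3$ is excluded in the same way by the labels $3$ and $2$. Hence $b=3$ and $a=c=2$. Both clause edges then have the label $4$, and the variable edges have the labels $3$ and $5$ in some order.

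It follows that each $x_h$ is of type I or III. Call it true if it is of type I. Each worker $K_h$ gives the labels $1,2,3,5$ to its four variables, and exactly the two that receive $1$ and $5$ are true.

\noindent{\bf From a truth assignment to an ordering:} Give $x_h$ type I if it is true and type III otherwise, and give $x'_h$ the opposite type. Label every clause edge $4$. If $x_h$ is false, label its gadget as in \eqref{eq:gadget}, with $3$ on the edge to $x_h$ and $5$ on the edge to $x'_h$. If $x_h$ is true, use the same labels after the exchanges $1\leftrightarrow2$ and $3\leftrightarrow5$, which swap types I and III and preserve type II.

Each worker $K_h$ or $K'_h$ stores exactly two variable chunks of type I. Regard the worker as an edge between them. This gives a $4$-regular multigraph, which has an orientation with all in-degrees equal to two. Let each worker give the label $1$ to the tail of its edge and $5$ to the head. Treat the variable chunks of type III in the same way, with the labels $2$ and $3$. Every worker now uses each label once, and every chunk is of type I, II or III. By Claim \ref{claim:types}, the margin is at least $7$. \hfill$\square$

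\section{Limitations of this work}

Theorem \ref{thm:main} is asymptotic. We have not optimized its error term, and for small $\delta$ one should compare the output with the matching ordering and keep the better one. Theorem \ref{thm:hard} concerns exact optimization only, and does not show that our error terms are necessary. For irregular assignments, Theorem \ref{thm:general} is useful mainly when $\ell$ is small compared with the replication factors.

All our results concern the worst-case metric \eqref{eq:margin}, and we report no experiments. For $\ell>1$, this metric can conflict with the completion time at equal worker speeds. Suppose that every chunk of a regular assignment has $\ell$ copies in the first $T$ positions. Some chunk has label sum at most $\delta(\delta+1)/2$, so
\[
S(O)\le\frac{\delta(\delta+1)}2-r(\delta+1-T)\le\frac{k(k+1)}2+r(T-1).
\]
For fixed $\ell\ge2$, any ordering that attains the optimal gain thus needs $T\ge(1-o(1))\delta/4$, whereas the matching ordering has $T=\ell$.

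\section{Conclusions}

We determined the asymptotically optimal worst-case chunk ordering for communication-efficient gradient coding on every regular assignment. When $\ell>1$ and the load is large, giving every chunk every position is in general not optimal. Nested orderings do better, and they match our upper bound up to lower-order terms. We also gave guarantees for biregular and arbitrary assignments, and showed that exact optimization is NP-hard.

\begin{thebibliography}{99}

\bibitem{tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Intl. Conf. Mach. Learn. (ICML)}, 2017, pp. 3368--3376.

\bibitem{RMG}
A.~Ramamoorthy, R.~Meng, and V.~S. Girimaji, ``Leveraging partial stragglers within gradient coding,'' in \emph{Adv. in Neural Inf. Process. Syst. (NeurIPS)}, 2024, arXiv:2405.19509.

\bibitem{YeAbbe}
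M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Intl. Conf. Mach. Learn. (ICML)}, 2018, pp. 5610--5619.

\bibitem{JM}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Select. Areas Info. Th.}, vol.~2, no.~3, pp. 1002--1011, 2021.

\bibitem{MR}
S.~Munim and A.~Ramamoorthy, ``Communication-efficient approximate gradient coding,'' 2026, arXiv:2603.22514.

\bibitem{c3les}
A.~B. Das, L.~Tang, and A.~Ramamoorthy, ``$C^3LES$: Codes for coded computation that leverage stragglers,'' in \emph{IEEE Info. Th. Workshop}, 2018, arXiv:1809.06242.

\bibitem{DR}
A.~B. Das and A.~Ramamoorthy, ``Coded sparse matrix computation schemes that leverage partial stragglers,'' \emph{IEEE Trans. on Info. Th.}, vol.~68, no.~6, pp. 4156--4181, 2022, arXiv:2012.06065.

\bibitem{FH}
J.~N. Friedman and R.~T. Holden, ``Optimal gerrymandering: Sometimes pack, but never crack,'' \emph{American Economic Review}, vol.~98, no.~1, pp. 113--144, 2008.

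\bibitem{MT}
R.~A. Moser and G.~Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol.~57, no.~2, 2010.

\bibitem{Knuth}
D.~E. Knuth, ``Two-way rounding,'' \emph{SIAM J. Discrete Math.}, vol.~8, no.~2, pp. 281--290, 1995.

\bibitem{DFKO}
B.~Doerr, T.~Friedrich, C.~Klein, and R.~Osbild, ``Unbiased matrix rounding,'' in \emph{Scandinavian Workshop on Algorithm Theory (SWAT)}, 2006, arXiv:cs/0604068.

\bibitem{LST}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Programming}, vol.~46, pp. 259--271, 1990.

\bibitem{BD}
I.~Bez\'akov\'a and V.~Dani, ``Allocating indivisible goods,'' \emph{ACM SIGecom Exchanges}, vol.~5, no.~3, pp. 11--18, 2005.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

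\bibitem{Krat}
J.~Kratochv\'il, ``Complexity of hypergraph coloring and Seidel's switching,'' in \emph{Graph-Theoretic Concepts in Computer Science (WG)}, 2003.

\bibitem{Schaefer}
T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{ACM Symp. on Theory of Computing (STOC)}, 1978, pp. 216--226.

\end{thebibliography}

\end{document}
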